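# APPROXIMATE RANK OF DISJUNCTIONS VIA THE MAXIMUM MODULUS PRINCIPLE

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of a theorem of Klivans & Sherstov (2010): a space of real functions that contains a pointwise $1/3$-approximation to every disjunction on $n$ variables has dimension $2^{\Omega(\sqrt n)}$. The proof uses the eigenvalues of one $3\times3$ matrix, the Cauchy–Schwarz inequality, and the maximum modulus principle. It needs no lower bound on approximate degree, no Markov inequality, no linear programming duality, and no orthogonal polynomials. The same two lemmas also yield the companion lower bounds for decision lists and majority functions.

**Keywords.** Approximate rank, agnostic learning, set disjointness, maximum modulus principle

**Subject classification.** 68Q17, 68Q32, 30C80.

## 1. Introduction

Regression learns a concept class in the agnostic model whenever every concept is pointwise close to the span of a few efficiently computable features. Using low-degree monomials as features, Kalai *et al.* (2008) learned disjunctions in this way in time $2^{\tilde O(\sqrt n)}$. Klivans & Sherstov (2010) showed that no other choice of features does substantially better.

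Their proof is a reduction to the trace norm bound of Razborov (2003) for set disjointness. That bound rests in turn on Hahn polynomials and on a degree lower bound of Paturi (1992). Later proofs go through dual polynomials (Sherstov 2011; Shi & Zhu 2009) or through a quantum algorithm for group testing (Ben-David *et al.* 2018). This paper gives a direct proof.

We first fix some notation. Boolean functions map $\{-1,1\}^n$ to $\{-1,1\}$, with $-1$ read as "true." A *concept class* is a set $\mathcal C$ of such functions. Features $\phi_1,\dots,\phi_r\colon\{-1,1\}^n\to\mathbb R$ *approximate $\mathcal C$ within $\epsilon$* if for each $f\in\mathcal C$ there are reals $\alpha_1,\dots,\alpha_r$ with
$$\Big|f(z)-\sum_{i=1}^r\alpha_i\phi_i(z)\Big|\leqslant\epsilon\qquad\text{for all } z\in\{-1,1\}^n.$$

**Our results.** Our contribution is a new proof of the main theorem of Klivans & Sherstov.

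THEOREM 1.1 (Disjunctions). *If $r$ arbitrary features approximate the class $\{\bigvee_{i\in S}z_i : S\subseteq\{1,\dots,n\}\}$ within $1/3$, then $r\geqslant 2^{\Omega(\sqrt n)}$.*

The entire argument consists of Lemma 3.1, Lemma 3.2, and the proof of Theorem 4.1. Together they take about a page.

**Additional applications.** The same lemmas give the other two lower bounds for concept classes in that paper, with the original parameters.

THEOREM 1.2 (Decision lists). *There is a constant $c>0$ such that approximating the class of decision lists within $1-2^{-cn^{1/3}}$ takes $2^{\Omega(n^{1/3})}$ features.*

THEOREM 1.3 (Majority functions). *There is a constant $c>0$ such that approximating the class $\{\mathrm{MAJ}_n(\pm z_1,\dots,\pm z_n)\}$ within $c/\sqrt n$ takes $\Omega(2^n/n)$ features. Approximating it within $1/3$ takes $2^{\Omega(n/\log n)}$ features.*

A change of parameters in the proof of Theorem 1.1 also recovers the known stronger bound for small error (Corollary 4.4).

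**Our techniques.** We encode disjunctions and inputs by ternary strings of length $m\approx n/3$, so that a disjunction is satisfied exactly when the two strings agree somewhere. We then average the approximating matrix over pairs of strings that agree in each coordinate with probability $t$. The average is a polynomial in $t$, and it drops by a constant as $t$ goes from $0$ to $2/m$.

If the matrix has rank $r$, the same polynomial is $O(\sqrt r)$ on a *complex* disc of constant radius around $0$. By the maximum modulus principle, so steep a drop forces $\log r=\Omega(\sqrt m)$.

## 2. Preliminaries

We write $[n]=\{1,\dots,n\}$ and $\mathrm i=\sqrt{-1}$. Asymptotic statements refer to sufficiently large $n$. A *decision list* examines a sequence of literals in order and returns the label attached to the first true one, or a default label if none is true. The function $\mathrm{MAJ}_n$ is the sign of the sum of its arguments, with a fixed value in case of a tie.

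**2.1. Matrix analysis.** For a real or complex matrix $A$, let $\|A\|_\infty$ be the largest modulus of an entry, $\|A\|_F$ the Frobenius norm, and $\|A\|$ the Euclidean operator norm. We use the standard relations
$$|\operatorname{tr}(AB)|\leqslant\|A\|_F\|B\|_F,\qquad \|AB\|_F\leqslant\|A\|_F\|B\|,\qquad \|A\otimes B\|=\|A\|\,\|B\|.$$
The first of these is the Cauchy–Schwarz inequality.

**2.2. Approximate rank.** The *characteristic matrix* of $\mathcal C$ is $M=[f(z)]_{f\in\mathcal C,\,z\in\{-1,1\}^n}$. We let $\operatorname{rank}_\epsilon(\mathcal C)$ be the least rank of a real matrix $A$ with $\|A-M\|_\infty\leqslant\epsilon$. If $r$ features approximate $\mathcal C$ within $\epsilon$, the approximants form the rows of such a matrix, and so $r\geqslant\operatorname{rank}_\epsilon(\mathcal C)$. Since deleting rows and columns cannot increase rank, it suffices to prove lower bounds for a submatrix of $M$.

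**2.3. Complex analysis.** We need only the maximum modulus principle: an entire function with modulus at most $1$ on the boundary of a half-disc has modulus at most $1$ inside it.

## 3. Estimating the approximate rank

Our first lemma is the only place where rank enters the proof of Theorem 1.1.

LEMMA 3.1 (Trace bound). *Let $A\in\mathbb R^{N\times N}$ have rank $r$, and let $T\in\mathbb C^{N\times N}$ satisfy $\|T\|\leqslant1$. Then*
$$\frac1N\,|\operatorname{tr}(AT)|\leqslant\sqrt r\,\|A\|_\infty .$$

PROOF. Let $\Pi$ be the orthogonal projection onto the column space of $A$. Then $\Pi A=A$ and $\|\Pi\|_F=\sqrt r$, so
$$|\operatorname{tr}(AT)|=|\operatorname{tr}(\Pi\cdot AT)|\leqslant\sqrt r\,\|AT\|_F\leqslant\sqrt r\,\|A\|_F\leqslant\sqrt r\,N\|A\|_\infty.\qquad\square$$

The second lemma bounds a polynomial just outside an interval on which it is small. The substitution $t=\delta-w^2$ in its proof is the source of the exponent $\sqrt n$ in Theorem 1.1.

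LEMMA 3.2 (Growth bound). *Let $0<\delta\leqslant1/12$ and $K\geqslant1$. Let $q$ be a polynomial with $|q(t)|\leqslant1$ for real $t\in[\delta,1/3]$ and $|q(t)|\leqslant K$ for complex $|t|\leqslant1/3$. Then*
$$|q(0)|\leqslant K^{4\sqrt\delta}.$$

PROOF. Consider the entire function
$$G(w)=q(\delta-w^2)\cdot K^{4w(w-1)}$$
on the half-disc $\{w=u+\mathrm iv: u\geqslant0,\ |w|\leqslant1/2\}$. Throughout this set, $|\delta-w^2|\leqslant1/3$, and the second factor has modulus $K^{4(u^2-v^2-u)}$.

On the diameter $u=0$, we have $\delta-w^2=\delta+v^2\in[\delta,1/3]$, so both factors have modulus at most $1$.

On the arc $u^2+v^2=1/4$, the first factor has modulus at most $K$. The second has modulus $K^{-1-4u(1-2u)}\leqslant1/K$.

Thus $|G|\leqslant1$ on the boundary, and hence at $w=\sqrt\delta$. This gives $|q(0)|\leqslant K^{4\sqrt\delta(1-\sqrt\delta)}\leqslant K^{4\sqrt\delta}$. □

## 4. Approximate rank of the three concept classes

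Theorems 1.1, 1.2, and 1.3 follow from Theorems 4.1, 4.5, and 4.7, respectively. We have not optimized the constants.

**4.1. Disjunctions.** We now prove the main theorem.

THEOREM 4.1 (Approximate rank of disjunctions). *Let $\mathcal C$ be the class in Theorem 1.1, and suppose that $m=\lfloor n/3\rfloor\geqslant24$. Then*
$$\operatorname{rank}_{1/3}(\mathcal C)\geqslant\frac19\left(\frac53\right)^{\sqrt{m/8}}.$$

PROOF. Label $3m$ of the variables as $z_{i,a}$, where $i\in[m]$ and $a\in[3]$. To $x\in[3]^m$ assign the disjunction $\bigvee_i z_{i,x_i}$. To $y\in[3]^m$ assign the input whose true variables are exactly the $z_{i,y_i}$. The resulting submatrix of the characteristic matrix is
$$F_{xy}=\begin{cases}\phantom{-}1&\text{if }x_i\neq y_i\text{ for all }i,\\-1&\text{otherwise.}\end{cases}$$
Let $A$ be a real matrix of rank $r$ with $\|A-F\|_\infty\leqslant1/3$. Clearly $r\geqslant1$. Define
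$$T(t)=\begin{bmatrix}t&\frac{1-t}2&\frac{1-t}2\\[2pt]\frac{1-t}2&t&\frac{1-t}2\\[2pt]\frac{1-t}2&\frac{1-t}2&t\end{bmatrix},\qquad q(t)=1+3^{-m}\operatorname{tr}\big(A\,T(t)^{\otimes m}\big).$$

*Complex $t$.* The matrix $T(t)$ fixes the all-ones vector and acts on its orthogonal complement as the scalar $(3t-1)/2$. Therefore,
$$\|T(t)\|\leqslant1\qquad\text{whenever }|3t-1|\leqslant2.\tag{4.2}$$
For $|t|\leqslant1/3$, Lemma 3.1 now gives $|q(t)|\leqslant1+\frac43\sqrt r\leqslant3\sqrt r$.

*Real $t$.* For $t\in[0,1]$, the entries of the symmetric matrix $3^{-m}T(t)^{\otimes m}$ form a probability distribution on pairs $(x,y)$. Under it, the coordinate pairs $(x_i,y_i)$ are independent, and $x_i=y_i$ with probability $t$. Hence $q(t)=\mathbf E[1+A_{xy}]$ and $\mathbf E[1+F_{xy}]=2(1-t)^m$, so that
$$|q(t)-2(1-t)^m|\leqslant\|A-F\|_\infty\qquad(0\leqslant t\leqslant1).\tag{4.3}$$
In particular, $q(0)\geqslant5/3$, whereas $|q(t)|\leqslant2\mathrm e^{-2}+1/3<1$ for $t\in[2/m,1]$.

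Lemma 3.2 with $\delta=2/m$ and $K=3\sqrt r$ yields
$$\frac53\leqslant(3\sqrt r)^{4\sqrt{2/m}},$$
which rearranges to the stated bound. □

**Remark.** Three symbols are used so that $t=0$ lies in the *interior* of the disc in (4.2). With two symbols, the disc would be $|2t-1|\leqslant1$, which has $0$ on its boundary.

The proof of Theorem 1.1 is complete. The rest of this section gives further applications.

COROLLARY 4.4 (Small error). *For $2^{-n}\leqslant\epsilon\leqslant1/3$, the same class satisfies $\operatorname{rank}_\epsilon(\mathcal C)\geqslant2^{\Omega(\sqrt{n\log(1/\epsilon)})}$.*

PROOF. Put $L=\ln(1/\epsilon)$, and suppose first that $L\leqslant m/1024$. Define $q$ as above, now with $\|A-F\|_\infty\leqslant\epsilon$. By (4.3), Lemma 3.2 applies to $q/(3\epsilon)$ with $\delta=L/m$ and $K=\sqrt r/\epsilon$. The value of this polynomial at $0$ is at least $5/(9\epsilon)\geqslant\mathrm e^{L/4}$. Taking logarithms, we obtain
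$$\tfrac12\ln r\geqslant\tfrac1{16}\sqrt{mL}-L\geqslant\tfrac1{32}\sqrt{mL}.$$
For larger $L$, monotonicity in $\epsilon$ and the case $L=m/1024$ give $r\geqslant2^{\Omega(n)}$. This suffices because $L\leqslant n$. □

**4.2. Decision lists.** Here we use the function and the doubling argument of Beigel (1994), with Lemma 3.2 in place of a degree bound.

THEOREM 4.5 (Approximate rank of decision lists). *Let $\mathcal C$ be the class of decision lists on $n$ variables. Suppose that $k=\lfloor(n/3)^{1/3}\rfloor\geqslant4$, and put $\gamma=2^{-k/20}$. Then*
$$\operatorname{rank}_{1-\gamma}(\mathcal C)\geqslant\tfrac14\,2^{k/10}.$$

PROOF. Let $m=k^2$. Use the encoding of Theorem 4.1 for strings $x,y\in[3]^{km}$, divided into $k$ blocks of length $m$. To $x$ assign the decision list that examines the variables $z_{i,x_i}$ from the last block to the first, with label $(-1)^j$ in block $j$ and default label $1$. This gives the submatrix $F_{xy}=(-1)^{j(x,y)}$, where $j(x,y)$ is the last block in which $x$ and $y$ agree somewhere, or $0$ if there is none.

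Let $A$ have rank $r$ and satisfy $\|A-F\|_\infty\leqslant1-\gamma$, so that $\gamma\leqslant A_{xy}F_{xy}\leqslant2$. Define
$$P(t_1,\dots,t_k)=3^{-km}\operatorname{tr}\Big(A\,\big(T(t_1)^{\otimes m}\otimes\cdots\otimes T(t_k)^{\otimes m}\big)\Big).$$
On $[0,1]^k$, this is the expectation of $A_{xy}$ when each coordinate of block $j$ agrees with probability $t_j$.

Take the largest $j\in\{0,\dots,k\}$ for which some $t_1,\dots,t_j\in[0,1]$ satisfy
$$b:=(-1)^jP(t_1,\dots,t_j,0,\dots,0)\geqslant2^j\gamma.$$
The value $j=0$ qualifies, and $j=k$ does not because $2^k\gamma>2$. Fix such $t_1,\dots,t_j$, and let $p(t)=(-1)^jP(t_1,\dots,t_j,t,0,\dots,0)$. We claim that
$$-2b<p(t)\leqslant(1-t)^m\,b\qquad(0\leqslant t\leqslant1).\tag{4.6}$$
The left inequality holds by the maximality of $j$. For the right one, note that block $j+1$ has no agreement with probability $(1-t)^m$. Conditioned on this event, $(x,y)$ is distributed as for $t=0$. Outside this event, $F_{xy}=(-1)^{j+1}$ and so $(-1)^jA_{xy}<0$.

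Now put $q=\frac23(1+p/b)$. Then $q(0)=4/3$, and (4.6) gives $|q|\leqslant1$ on $[1/m,1]$. The disc in (4.2) contains $[0,1]$, so Lemma 3.1 gives
$$|q(t)|\leqslant\tfrac23\big(1+2\sqrt r/\gamma\big)\leqslant2\sqrt r/\gamma\qquad(|t|\leqslant1/3).$$
By Lemma 3.2 with $\delta=1/k^2$, we have $4/3\leqslant(2\sqrt r/\gamma)^{4/k}$. Hence $r\geqslant\frac14\gamma^2(4/3)^{k/2}\geqslant\frac14 2^{k/10}$. □

Since $k\geqslant n^{1/3}/2$ for large $n$, Theorem 1.2 follows with $c=1/40$.

**4.3. Majority functions.** For majority, two symbols and a single complex value of $t$ are enough.

THEOREM 4.7 (Approximate rank of majority functions). *Let $\mathcal C$ be the class in Theorem 1.3, with $n\geqslant3$ odd. Then*
$$\operatorname{rank}_{1/(4\sqrt n)}(\mathcal C)\geqslant\frac{2^n}{25n},\qquad\operatorname{rank}_{1/3}(\mathcal C)\geqslant2^{\Omega(n/\log n)}.$$

PROOF. Write $n=2m+1$. The characteristic matrix is $F=[\mathrm{MAJ}_n(x_1y_1,\dots,x_ny_n)]_{x,y}$. Define
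$$S(t)=\begin{bmatrix}t&1-t\\1-t&t\end{bmatrix},\qquad g_n(t)=2^{-n}\operatorname{tr}\big(F\,S(t)^{\otimes n}\big)=2\sum_{j>m}\binom nj t^j(1-t)^{n-j}-1.$$
Then $g_n(1/2)=0$, and the derivative telescopes to $g_n'(t)=2n\binom{2m}m t^m(1-t)^m$. Integrating along $t=(1+\mathrm iu)/2$ up to $\tau=(1+\mathrm i)/2$ gives
$$|g_n(\tau)|=\frac n{4^m}\binom{2m}m\int_0^1(1+u^2)^m\,du\geqslant\frac n{2\sqrt m}\cdot\frac{2^m}{m+1}\geqslant\frac{2^{n/2}}{2\sqrt n},$$
where we used $\binom{2m}m\geqslant4^m/(2\sqrt m)$ and $1+u^2\geqslant2u$.

The matrix $U=S(\tau)^{\otimes n}$ is unitary, and its entries have modulus $2^{-n/2}$. If $\|A-F\|_\infty\leqslant1/(4\sqrt n)$, Lemma 3.1 therefore gives
$$\frac54\sqrt{\operatorname{rank}A}\geqslant2^{-n}|\operatorname{tr}(AU)|\geqslant|g_n(\tau)|-\frac{2^{n/2}}{4\sqrt n}\geqslant\frac{2^{n/2}}{4\sqrt n}.$$
This is the first bound.

The second follows by standard error reduction, as in Klivans & Sherstov (2010). Let $B$ have rank $r$ and satisfy $\|B-F\|_\infty\leqslant1/3$. Let $d$ be the least odd integer with $d\geqslant8\ln(8\sqrt n)$, and set $A_{xy}=g_d(\frac12+\frac38B_{xy})$. The argument of $g_d$ lies in $[3/4,1]$ if $F_{xy}=1$, and in $[0,1/4]$ otherwise. By Hoeffding's bound for $d$ coin tosses,
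$$\|A-F\|_\infty\leqslant2\mathrm e^{-d/8}\leqslant\frac1{4\sqrt n}.$$
The $j$th entrywise power of $B$ has rank at most $r^j$. Hence $(r+1)^d\geqslant\operatorname{rank}A\geqslant2^n/(25n)$, with $d=O(\log n)$. □

For even $n$, fixing one argument of $\mathrm{MAJ}_n$ opposite to the tie-breaking value leaves $\mathrm{MAJ}_{n-1}$. Theorem 1.3 follows with $c=1/4$.

## 5. Related work

**Approximate rank and approximate degree.** The closest earlier argument is that of Razborov (2003), to whom we owe the idea of testing a matrix against a commuting family of distributions. His distributions fix the sizes of two sets and of their intersection. He expresses their eigenvalues by Hahn polynomials, proves that these decay, truncates to a low-degree polynomial, and invokes Paturi (1992). With product distributions, the spectral analysis reduces to (4.2). Since our parameter is continuous and may be complex, truncation and degree bounds are no longer needed.

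The pattern matrix method (Sherstov 2011) and the block composition method (Shi & Zhu 2009) apply to far more functions than our argument does. For disjunctions, they start from the $\Omega(\sqrt n)$ bound on the approximate degree of OR, whose standard proof uses symmetrization and Markov's inequality (Nisan & Szegedy 1994). They then pass to a dual witness and bound the spectral norm of a matrix built from it. The witness can also be constructed explicitly, at the price of further estimates (Špalek 2008). The proof above uses neither the degree bound nor a witness.

**Approximate rank and quantum algorithms.** Ben-David *et al.* (2018) derive the bound for disjointness from the bound for inner product. Their reduction is short, but it relies on Belovs's quantum algorithm for group testing and on Sherstov's construction of robust polynomials.

**Sources of our techniques.** Lemma 3.1 is a form of the familiar comparison between trace norm and rank, which Klivans & Sherstov also use. Averaging over a product distribution to obtain a univariate polynomial is a folklore kind of symmetrization; see Kretschmer (2019). Noise kernels have recently served as test matrices for nonnegative and semidefinite rank (Pelleriti & Pokutta 2026).

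Lemma 3.2 is an explicit estimate of the kind supplied by the classical two-constants theorem (see Ransford 1995), here for a slit disc. Related arguments, based on the three circles theorem, have been applied to polynomials with bounded coefficients (Borwein *et al.* 1999), to population recovery (Moitra & Saks 2013), and to power series in a noise parameter (De *et al.* 2020). We are not aware of an earlier proof of Theorem 1.1 along these lines.

Beigel's argument was first transferred to matrices by Buhrman *et al.* (2007), whose discrepancy bound underlies the original proof of Theorem 1.2. The original proof of Theorem 1.3 is already elementary. Ours follows its outline, with one integral replacing the formula for the Fourier coefficients of majority.

## 6. Conclusions and open problems

The lower bound for disjunctions comes from two properties of one polynomial: pointwise approximation controls it on a real interval, and rank controls it on a complex disc. We do not know whether an equally short argument gives Razborov's bounds for all symmetric predicates. It would also be interesting to adapt the method to sign-rank, where the entries of $A$ can be arbitrarily small compared with $\|A\|_\infty$.
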